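# Doubly Smoothed Density Estimation Is Locally Minimax for Stationary Textures above a Sharp Noise Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the doubly smoothed (DS) density estimator of Zeng et al. (2025) can be improved when the pixels of an image may be dependent. We observe $N$ independent real-valued images on a regular grid of $M\gtrsim N^{2/3}$ pixels, whose marginal densities have two bounded derivatives. The benchmark at an image law is the minimax mean squared error over its Hellinger neighborhood of radius of order $N^{-1/2}$, at the central pixel and the worst gray level. Suppose that an image is the sum of a smooth background, an arbitrary stationary texture, and independent stationary Gaussian noise with standard deviation $\tau$ and arbitrary correlation. If $\tau\gtrsim N^{-1/5}$, we prove that the DS estimator, with a band-limited kernel and a data-driven bandwidth, attains the benchmark up to a constant at every such law. No mixing condition is needed. The threshold is sharp. For $M\ge N^{4/3}$, the largest ratio of the best-tuned DS risk to the benchmark has exact order $1+\min\{N^{8/15},N^{-4/5}\tau^{-4}\}$. At all these laws the benchmark is at least of order $N^{-4/3}$.

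*Keywords:* Honest Confidence Interval; Kernel Density Estimation; Local Minimax Risk; Spatial Dependence; Stationary Random Field.

## 1 Introduction

Pixel-wise density estimation is a basic tool in fixed-camera surveillance. One learns the distribution of gray levels at each location and then flags unlikely values (Elgammal et al., 2002). With $N$ images, a kernel estimator that uses one pixel has mean squared error (MSE) of order $N^{-4/5}$. Zeng et al. (2025) smooth a second time, across the $M$ pixel locations. For independent pixels, their doubly smoothed (DS) estimator has MSE of order $(NM)^{-4/7}$. Their theory requires $Nh^3\to0$ for the bandwidth $h$, which at the optimal bandwidth means $M\gg N^{4/3}$.

The mine surveillance problem that motivates their work also shows why pixels can be dependent. A passing miner or a change of lighting affects thousands of pixels together. Dependence may increase the variance of the DS estimator. It may also create structure that another estimator could exploit. A worst-case analysis cannot separate these effects, since an image whose pixels are all equal carries only one observation. We therefore compare the DS estimator with the best possible estimator at each individual image law.

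We use the local minimax risk at the central pixel and the worst gray level. We assume a regular grid with $M\gtrsim N^{2/3}$, twice differentiable marginal densities, and a band-limited kernel. For images composed of a smooth background, a stationary texture, and independent stationary Gaussian noise of size $\tau$, we prove three results.

First, if $\tau\gtrsim N^{-1/5}$, no estimator improves on the DS estimator by more than a constant factor at any such law. This includes estimators designed for that particular law. A single data-driven bandwidth attains the bound without a logarithmic loss.

Second, if $M\ge N^{4/3}$, the largest possible improvement at noise level $\tau$ has order
$$
1+\min\{N^{8/15},\,N^{-4/5}\tau^{-4}\}.
$$
We construct a texture and an estimator that achieve it.

Third, the local minimax risk is at least of order $N^{-4/3}$, even when the pixels happen to be independent. The rate $(NM)^{-4/7}$ falls below this floor exactly when $M\gg N^{4/3}$. This does not contradict Zeng et al. (2025), who assume independence. It shows that, in their regime, no confidence interval that remains valid under dependence can certify their rate.

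Section 2 discusses earlier work. Section 3 states the main results, Section 4 gives examples, and Section 5 describes open questions. All proofs are in the appendices.

## 2 Literature Review

When pixels are independent, the problem is conditional density estimation, for which minimax theory is well developed (Efromovich, 2007; Bertin et al., 2016). For replicated curves with dependent measurements, Cai and Yuan (2011) found the minimax rates for the mean function.

Dependence is known to change the rate of density estimation. Castellana and Leadbetter (1986) showed that irregular paths can give a parametric rate, and Blanke and Bosq (2000) obtained a family of intermediate minimax rates. Shimizu (2024) analyzed kernel estimators under cluster sampling with growing clusters and smooth joint densities. For dyadic data, Cattaneo et al. (2024) proved that a kernel estimator is minimax over both a general class and a degenerate subclass. For classification from one image, Young (2026) bounded the effective sample size under spatial mixing. The lower bounds in these works concern the worst law in a class. To our knowledge, a matching bound at every stationary texture, and the noise threshold at which it fails, have not been obtained before.

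Several of our tools are borrowed. The Hellinger modulus is due to Donoho and Liu (1991). Its duality with linear statistics is developed by Polyanskiy and Wu (2019), and benchmarks at individual parameters follow Cai and Low (2015). These general principles do not say whether an ordinary kernel attains the modulus, which is our question. The floor $N^{-4/3}$ uses the rare-contamination idea of Bahadur and Savage (1956). Its exponent agrees with the contamination term of Liu and Gao (2019) at proportion $1/N$. Bandwidth selection by estimated variance, with the bandwidth bounded from below, is close in spirit to Patschkowski and Rohde (2016).

## 3 Density Estimation under Spatial Dependence

We define the estimator in Section 3.1 and the benchmark in Section 3.2. Sections 3.3 and 3.4 give upper and lower bounds. Section 3.5 determines the largest gap between the estimator and the benchmark.

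### 3.1 The DS Estimator

Let $\mathbb D=[-1,1]^2$, $J=\{-n,\dots,n\}^2$, and $M=|J|$. Write $s_j=j/n$ for $j\in\mathbb Z^2$. An image is a random vector $X=\{X(j):j\in J\}\in\mathbb R^J$. We observe independent images $X_1,\dots,X_N$ with law $P$.

Let $\|\cdot\|_{C^2}$ be the largest supremum norm of a partial derivative of order at most two, and fix $L\ge1$. We write $P\in\mathcal P_L$ if there is a function $f\in C^2(\mathbb R\times\mathbb D)$ such that $\|f\|_{C^2}\le L$, each $f(\cdot,s)$ is a density, and $X(j)$ has density $f(\cdot,s_j)$. Dependence within an image is unrestricted. The target is $\theta_P(x)=f(x,0)$.

For a kernel $K$, put $K_h(u)=h^{-1}K(u/h)$ and
$$
W_h(s)=(nh)^{-2}K(s_{(1)}/h)K(s_{(2)}/h),\qquad w_j=\frac{W_h(s_j)}{\sum_{i\in J}W_h(s_i)}.
$$
The DS estimator is
$$
\widehat f_h(x)=\frac1N\sum_{i=1}^N\Psi_{h,x}(X_i),\qquad \Psi_{h,x}(X)=\sum_{j\in J}w_jK_h\{X(j)-x\}.
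$$
Zeng et al. (2025) use values in $[0,1]$, with random locations in their main theorems and a regular grid in their experiments. We use real values so that Gaussian noise is allowed.

We work with the following conditions, where $\mathcal F$ denotes the Fourier transform.

- **(C1)** (*Kernel*) $K$ is an even probability density in the Schwartz class. Its transform $\mathcal FK$ is nonnegative and vanishes outside $[-1,1]$.
- **(C2)** (*Resolution*) $n\ge N^{1/3}$, and $N$ exceeds a constant depending only on $K$ and $L$.
- **(C3)** (*Image Structure*) $X(j)=\mu(s_j)+Y(j)+G(j)$, where $\|\mu\|_{C^2}\le L$. The field $Y$ is strictly stationary on $\mathbb Z^2$. The field $G$ is centered, stationary and Gaussian with variance $\tau^2\ge0$, and is independent of $Y$. The variable $Y(0)+G(0)$ has a density $p$, and $f(x,s)=p\{x-\mu(s)\}$ satisfies $\|f\|_{C^2}\le L/2$.

To satisfy (C1), take $\mathcal FK$ proportional to $\chi*\chi$, where $\chi\ge0$ is smooth, even, and supported in $[-1/2,1/2]$. Such kernels also satisfy the kernel condition of Zeng et al. (2025). Condition (C2) holds for large $N$ in their regime. Condition (C3) imposes no mixing, ergodicity, or moment assumption on the texture. The noise may be white sensor noise, a flicker shared by all pixels, or any other stationary Gaussian field.

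Let $\mathcal S_\tau$ be the set of laws satisfying (C3). Throughout, $c,C>0$ and the constants in $\asymp$ depend only on $K$ and $L$. In particular, $n$, $\tau$ and $P$ may vary with $N$.

### 3.2 The Local Minimax Risk

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let
$$
\mathcal N(P)=\{Q\in\mathcal P_L: H^2(P,Q)\le 1/(16N)\}.
$$
No law in this neighborhood can be reliably distinguished from $P$ using $N$ images. Define
$$
R(P)=\sup_x\ \inf_{\widehat\theta}\ \sup_{Q\in\mathcal N(P)}E_Q\{\widehat\theta-\theta_Q(x)\}^2,
$$
$$
R_{\rm DS}(P)=\inf_{h>0}\ \sup_x\ \sup_{Q\in\mathcal N(P)}E_Q\{\widehat f_h(x)-\theta_Q(x)\}^2 .
$$
The first infimum is over all estimators, which may be designed with knowledge of $P$. Thus $R_{\rm DS}(P)/R(P)\ge1$ measures how far the best-tuned DS estimator can be improved at $P$.

We call intervals $I(x)$ *honest* if they cover $\theta_Q(x)$ with probability at least $0.95$ for each $x$ and each $Q\in\mathcal P_L$. The next lemma collects standard facts.

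**Lemma 1.** *Let $P\in\mathcal P_L$ and $\omega(P)=\sup_x\sup_{Q\in\mathcal N(P)}|\theta_Q(x)-\theta_P(x)|$.*

*(i) We have $\frac3{16}\omega^2(P)\le R(P)\le\omega^2(P)$. Honest intervals satisfy $\sup_xE_P|I(x)|\ge0.65\,\omega(P)$.*

*(ii) If $T$ is a bounded function of one image and $Q\in\mathcal N(P)$, then $\operatorname{var}_QT\le2\operatorname{var}_PT+\|T\|_\infty^2/(2N)$.*

### 3.3 Data-Driven Bandwidth

Put $h_-=N^{-1/3}$, $h_+=N^{-1/5}$, and $\mathcal H=\{2^kh_-:k=0,1,\dots\}\cap[h_-,h_+]$. Every bandwidth in $\mathcal H$ satisfies $Nh^3\ge1$. Define
$$
V_P(h)=\sup_x\operatorname{var}_P\Psi_{h,x},\qquad r(P)=\min_{h\in\mathcal H}\{h^4+V_P(h)/N\}.
$$

Fix $x$ and let $m=\lfloor N/4\rfloor$. From the first $2m$ images, compute
$$
\widehat v_h=\frac1{2m}\sum_{i=1}^m\{\Psi_{h,x}(X_{2i})-\Psi_{h,x}(X_{2i-1})\}^2 .
$$
Let $\widehat h$ minimize $h^4+\widehat v_h/N$ over $\mathcal H$, and let $\widehat r$ be the minimum value. Let $\widetilde f(x)$ be the DS estimator with bandwidth $\widehat h$, computed from the remaining images. Appendix A proves Lemma 1 and the following result.

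**Theorem 1.** *Assume (C1)–(C2). For every $P\in\mathcal P_L$, we have $r(P)\le CN^{-4/5}$, $R_{\rm DS}(P)\le Cr(P)$, and*
$$
\sup_x\sup_{Q\in\mathcal N(P)}E_Q\{\widetilde f(x)-\theta_Q(x)\}^2\le Cr(P).
$$
*For a suitable constant $C_*(K,L)$, the intervals $\widetilde f(x)\pm C_*\widehat r^{1/2}$ are honest. Their expected length under $P$ is at most $Cr(P)^{1/2}$.*

### 3.4 Lower Bounds

We first show why bandwidths below $h_-$ are excluded. The proof is in Appendix B.

**Theorem 2.** *Assume (C1)–(C2). For every $P\in\mathcal P_{L/2}$ and every $x$, there is $Q\in\mathcal N(P)$ with $|\theta_Q(x)-\theta_P(x)|\ge cN^{-2/3}$. Hence*
$$
R(P)\ge cN^{-4/3}.
$$
*Under the same $Q$, every bandwidth $h\le ch_-$ gives $\operatorname{var}_Q\widehat f_h(x)\ge cN^{-4/3}(Nh^3)^{-1/3}$.*

Our main lower bound, proved in Appendix C, is the following.

**Theorem 3.** *Assume (C1)–(C3) with $\tau>0$. Then*
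$$
R(P)\ge\frac{c\,r(P)}{1+N^{-4/5}\tau^{-4}}.
$$
*In particular, if $\tau\ge N^{-1/5}$, then*
$$
R(P)\asymp R_{\rm DS}(P)\asymp r(P)\qquad\text{for every }P\in\mathcal S_\tau .
$$

Above the threshold, the single estimator $\widetilde f$ is therefore locally minimax, up to a constant, at all these laws simultaneously. By Lemma 1, its intervals also have the shortest possible order of expected length at the worst gray level. Separate bandwidths, weights that use the spatial covariance, and nonlinear procedures can improve only the constant.

The proof tilts the image law by a linearized DS statistic. This changes the marginal densities by a covariance function $g$, whose supremum is at least the variance of the statistic. The difficulty is to keep the new marginals smooth. Stationarity controls $g$ across locations, and the noise controls it across gray levels.

### 3.5 The Largest Possible Improvement

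The dependence on $\tau$ in Theorem 3 is exact until the floor of Theorem 2 is reached.

**Theorem 4.** *Assume (C1)–(C2) and $M\ge N^{4/3}$. For every $\tau\ge0$,*
$$
\sup_{P\in\mathcal S_\tau}\frac{R_{\rm DS}(P)}{R(P)}\asymp1+\min\{N^{8/15},\,N^{-4/5}\tau^{-4}\},
$$
*where $0^{-4}=\infty$.*

Thus, in this regime, the DS estimator is uniformly locally minimax over $\mathcal S_\tau$ if and only if $N\tau^5$ stays bounded away from zero. The construction is in Section 4.2 and the proof is in Appendix D.

## 4 Examples

We first evaluate the optimal risk for Gaussian images. We then construct the texture needed for Theorem 4.

### 4.1 Gaussian Images

**Proposition 1.** *Assume (C1)–(C2). Let $X$ be the restriction of a centered stationary Gaussian field on $\mathbb Z^2$ with unit variance and correlations $\rho_j$.*

*(i) If $\rho_j=\rho\in[0,1/2]$ for all $j\ne0$, then*
$$
R(P)\asymp N^{-4/3}+\rho/N+(NM)^{-4/7}.
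$$

*(ii) If $\rho_j=\exp(-|s_j|^{2\gamma})$ with $0<\gamma\le1$, then*
$$
R(P)\asymp N^{-4/(4+\gamma)}+(NM)^{-4/7}.
$$

The proof is in Appendix E. For independent pixels, the local minimax rate stops improving at $M\asymp N^{4/3}$. When $M\gg N^{4/3}$, Theorem 2 shows that the bandwidth $(NM)^{-1/7}$ misses this rate by a factor of at least $c(M/N^{4/3})^{1/7}$. For the smooth field with $\gamma=1$, no method improves the local minimax rate of the single-pixel estimator.

### 4.2 A Texture with Interleaved Gray Levels

Let $0\le\tau\le h_+$, and put $b=h_+$, $\ell=\max(\tau,h_-)$, and $\lambda=3/\ell$. Write $\varphi_\tau$ for the $N(0,\tau^2)$ density, with $\varphi_0$ the unit mass at zero. Let $p_0=\varphi_1*K_b$.

For each image, draw $U\sim N(0,1)$. Given $U$, draw the $Y(j)$ independently from
$$
q_U(y)=\tfrac12(1+\cos\lambda y)K_b(y-U)+\tfrac12(1-\cos\lambda y)p_0(y).\tag{1}
$$
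Take $\mu=0$, and add independent $N(0,\tau^2)$ noise to each pixel. Denote the resulting law by $P_\tau$.

**Proposition 2.** *Assume (C1)–(C2) and $M\ge N^{4/3}$. Then $P_\tau\in\mathcal S_\tau$ and $R(P_\tau)\le C\ell^4$, whereas*
$$
\inf_{h>0}E_{P_\tau}\{\widehat f_h(0)-\theta_{P_\tau}(0)\}^2\ge cN^{-4/5}.
$$

Gray levels near the peaks of the cosine respond to the shared variable $U$, while those at its troughs do not. The marginal density is smooth and shows no trace of this pattern. An oscillating signed kernel cancels the effect of $U$ exactly, which the DS kernel cannot do at any bandwidth.

## 5 Conclusion

For stationary textures with Gaussian noise of size at least $N^{-1/5}$, double smoothing with one bandwidth is locally minimax up to a constant. Below this level it can be improved, and Theorem 4 gives the exact order of the largest gain when $M\ge N^{4/3}$.

The lower bounds allow all nearby laws with smooth marginals. They do not exclude faster rates when independence or another specific dependence model is assumed to hold exactly. Theorem 3 also concerns the worst gray level rather than each level separately. We leave two questions open. One is whether a single estimator can approach $R(P)$ throughout $\mathcal S_\tau$ below the threshold. The other is how the threshold changes for non-Gaussian noise.

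## Appendix A. Proofs of Lemma 1 and Theorem 1

**Kernel facts.** Fourier inversion gives $K(0)>0$ and $\|K\|_{C^2}\le1$. It also extends $K$ to an entire function. Integrating by parts twice gives
$$
|K(u+iy)|\le C(1+u^2)^{-1}e^{|y|}.\tag{2}
$$
Let $h\in[h_-,h_+]$, so that $nh\ge1$. Poisson summation and the decay of $K$ give
$$
\sum_{j\in\mathbb Z^2}W_h(s_j+s)=1\quad(s\in\mathbb R^2),\qquad \sum_{j\in\mathbb Z^2}W_h(s_j)|s_j|^2\le Ch^2.\tag{3}
$$
Consequently $\sum_{j\notin J}W_h(s_j)\le Ch^2\le1/2$ and $\max_jw_j\le C(nh)^{-2}$. At least half the weight lies on $C(nh)^2$ pixels, so
$$
\sum_{j\in J}w_j^2\asymp(Mh^2)^{-1}.\tag{4}
$$
Symmetry gives $\sum_jw_js_j=0$. Hence, by Taylor's theorem, every $P\in\mathcal P_L$ satisfies
$$
|E_P\Psi_{h,x}-\theta_P(x)|\le Ch^2.\tag{5}
$$
Also $0\le\Psi_{h,x}\le1/h$ and $E_P\Psi_{h,x}\le L$, so $V_P(h)\le L/h$.

**Proof of Lemma 1.** The constant estimator $\theta_P(x)$ gives $R(P)\le\omega^2(P)$.

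Take $Q\in\mathcal N(P)$ and let $d=|\theta_Q(x)-\theta_P(x)|$. The total variation distance between $P^N$ and $Q^N$ is at most $\sqrt N H(P,Q)\le1/4$. The two squared errors of any estimator sum to at least $d^2/2$ pointwise. Integrating against $\min(dP^N,dQ^N)$ shows that the larger risk is at least $3d^2/16$.

Under $P$, an honest interval contains both parameter values with probability at least $1-0.05-0.05-0.25=0.65$. This proves (i).

For (ii), integrate $(T-E_PT)^2\le4\|T\|_\infty^2$ against the inequality $dQ\le2\,dP+2(\sqrt{dQ}-\sqrt{dP})^2$. ∎

**Proof of Theorem 1.** The largest element of $\mathcal H$ gives $r(P)\le CN^{-4/5}$. For $h\in\mathcal H$ we have $(Nh)^{-2}\le h^4$. By Lemma 1(ii),
$$
h^4+V_Q(h)/N\le2\{h^4+V_P(h)/N\},\qquad Q\in\mathcal N(P).\tag{6}
$$
Together with (5), this gives $R_{\rm DS}(P)\le Cr(P)$.

Now let the data have any law $Q\in\mathcal P_L$, and put $v_h=\operatorname{var}_Q\Psi_{h,x}$. The statistic $\widehat v_h$ averages $m$ independent variables in $[0,h^{-2}]$ with mean $v_h$. Thus $\operatorname{var}\widehat v_h\le v_h/(mh^2)$. For $v>0$ we have $(v-2u)_+\le(v-u)^2/v$. Therefore $\Delta=\sum_{h\in\mathcal H}(v_h-2\widehat v_h)_+$ satisfies
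$$
E\Delta\le\sum_{h\in\mathcal H}(mh^2)^{-1}\le CN^{-1/3}.
$$
Given the first $2m$ images, the MSE of $\widetilde f(x)$ is at most
$$
C(\widehat h^4+v_{\widehat h}/N)\le C(\widehat r+\Delta/N).
$$
Since $E\widehat r\le r(Q)$ and $\widehat r\ge N^{-4/3}$, we obtain
$$
E\{\widetilde f(x)-\theta_Q(x)\}^2\le Cr(Q),\qquad E\big[\{\widetilde f(x)-\theta_Q(x)\}^2/\widehat r\,\big]\le C.
$$
The first bound and (6) give the risk bound. The second gives honesty by Markov's inequality. Jensen's inequality gives the expected length. ∎

## Appendix B. Proof of Theorem 2

Let $P'$ be the law of an image whose pixels all equal one variable with density $K_{h_-}(\cdot-x)$. Put $\varepsilon=1/(32N)$ and $Q=(1-\varepsilon)P+\varepsilon P'$.

The marginal density function of $Q$ has $C^2$ norm at most $L/2+\varepsilon h_-^{-3}\le L$. Also $H^2(P,Q)\le2\varepsilon$. Hence $Q\in\mathcal N(P)$, and
$$
\theta_Q(x)-\theta_P(x)\ge\varepsilon\{K(0)/h_--L\}\ge cN^{-2/3}.
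$$
Lemma 1 gives the bound on $R(P)$.

For $h\le h_-$, we have $E_{P'}\Psi_{h,x}^2=\int K_h^2K_{h_-}\ge c/(hh_-)$ and $E_{P'}\Psi_{h,x}\le1/h_-$. If $h/h_-$ is below a small constant, then
$$
\operatorname{var}_Q\widehat f_h(x)\ge\frac{\varepsilon}{N}\operatorname{var}_{P'}\Psi_{h,x}\ge\frac{c}{N^2hh_-}=cN^{-4/3}(Nh^3)^{-1/3}.\qquad∎
$$

## Appendix C. Proof of Theorem 3

We need a variant of Bernstein's inequality for entire functions. Its proof uses Hadamard's three-lines theorem: for a bounded analytic function on a closed strip, the logarithm of its supremum modulus on lines parallel to the boundary is convex.

**Lemma 2.** *Let $g$ be entire on $\mathbb C^3$, and suppose that for some $B,\sigma,\tau>0$,*
$$
|g(u+iy)|\le B\exp\{\sigma|y|+|y|^2/(2\tau^2)\},\qquad u,y\in\mathbb R^3 .
$$
*Suppose $A=\sup_{\mathbb R^3}|g|>0$. Put $\Lambda=1+\log(B/A)$ and $\Omega=\sigma+2\sqrt\Lambda/\tau$. Then every partial derivative of $g$ of order $k\le2$ is bounded on $\mathbb R^3$ by $C\Omega^kA$.*

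*Proof.* Fix $u\in\mathbb R^3$ and a real unit vector $v$. Let $F(\zeta)=g(u+\zeta v)$ and $y_1=\tau\sqrt\Lambda$. The function $F$ is bounded on horizontal strips, and $|F|\le A$ on the real line. On $|\operatorname{Im}\zeta|=y_1$,
$$
|F(\zeta)|\le A\exp(3\Lambda/2+\sigma y_1)\le Ae^{\Omega y_1}.
$$
The three-lines theorem gives $|F(\zeta)|\le Ae^{\Omega|\operatorname{Im}\zeta|}$ for $|\operatorname{Im}\zeta|\le y_1$. Since $\Omega y_1\ge2\Lambda\ge2$, we may apply Cauchy's estimate on $|\zeta|=1/\Omega$. It gives $|F^{(k)}(0)|\le k!\,e\,\Omega^kA$. Mixed derivatives follow by polarization. ∎

Write $r=r(P)$ and $Z=Y+G$. Let $C_0\ge2$ be a constant, to be fixed in Step 2. If $r\le C_0N^{-4/3}$, the result follows from Theorem 2. We therefore assume $r>C_0N^{-4/3}$.

**Step 1: Choice of scale.** Let $h$ be the largest element of $\mathcal H$ with $h^4\le r/C_0$. Either $16h^4>r/C_0$ or $h>h_+/2$. Since $r\le Ch_+^4$, both cases give $h^4\ge cr$. Using also the definition of $r$ and $Nh^3\ge1$, we have
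$$
h^4\ge cr,\qquad V_P(h)\ge Nr/2,\qquad h\le Nh^4\le Nr/C_0.\tag{7}
$$
Choose $x_0$ with $\operatorname{var}\Psi_{h,x_0}\ge Nr/4$.

**Step 2: Linearizing the background.** For $s,a\in\mathbb R^2$, define
$$
k(z,s)=W_h(s)K_h\{z+\mu(0)+\nabla\mu(0)^\top s-x_0\},\qquad \Phi_a=\sum_{j\in\mathbb Z^2}k\{Z(j),s_j+a\}.
$$
By (3) and $p\le L$, we have $0\le\Phi_a\le1/h$ and $E\Phi_a\le L$. The bound $p\le L$ also gives, for real $u,u'$,
$$
\|K_h\{Z(j)+u\}\|_{L^2}\le Ch^{-1/2},
$$
$$
\|K_h\{Z(j)+u\}-K_h\{Z(j)+u'\}\|_{L^2}\le Ch^{-3/2}|u-u'|.
$$
The linearization error of $\mu$ at $s_j$ is at most $C|s_j|^2$. Let $S=\sum_{j\in J}W_h(s_j)\ge1/2$. Minkowski's inequality and (3) yield
$$
\|S\Psi_{h,x_0}-\Phi_0\|_{L^2}\le Ch^{-3/2}h^2+Ch^{-1/2}h^2\le C_1h^{1/2},
$$
where $C_1$ does not depend on $C_0$. Set $C_0=\max(2,64C_1^2)$. Then (7) gives
$$
(\operatorname{var}\Phi_0)^{1/2}\ge\tfrac14(Nr)^{1/2}-C_1h^{1/2}\ge\tfrac18(Nr)^{1/2}.\tag{8}
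$$

**Step 3: The covariance function.** Write $G(j)=\rho_jG(0)+G'(j)$, where $|\rho_j|\le1$ and $G(0)$ is independent of $(Y,G'(j))$. Define
$$
g(z,s)=\sum_{j\in\mathbb Z^2}E\Big[\varphi_\tau\{z-Y(0)\}\,k\big(Y(j)+G'(j)+\rho_j\{z-Y(0)\},\,s_j+s\big)\Big]-p(z)E\Phi_s .
$$
Let $F$ be bounded and measurable. Integrating out $G(0)$ gives $\operatorname{cov}[\Phi_s,F\{Z(0)\}]=\int F(z)g(z,s)\,dz$. By stationarity, $(\Phi_a,Z(i))$ has the law of $(\Phi_{s_i+a},Z(0))$. Therefore
$$
\operatorname{cov}[\Phi_a,F\{Z(i)\}]=\int F(z)g(z,s_i+a)\,dz,\qquad i\in\mathbb Z^2.\tag{9}
$$
In particular, $\int g(z,s)\,dz=0$ for every $s$. The definition of $g$ also gives $g(z,s)\ge-Lp(z)$.

Let $A=\sup_{\mathbb R^3}|g|$. Apply (9) to each summand of $\Phi_a$. Since $k\ge0$ and $\int k(z,s)\,dz=W_h(s)$, equation (3) gives
$$
\operatorname{var}\Phi_a=\sum_{i\in\mathbb Z^2}\int k(z,s_i+a)g(z,s_i+a)\,dz\le A\quad\text{for every }a.\tag{10}
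$$
By (7) and (8), it follows that $A\ge Nh^4/64$.

**Step 4: Smoothness of the covariance function.** Give $(z,s)$ an imaginary part $y=(y_0,y')\in\mathbb R\times\mathbb R^2$. Then
$$
|\varphi_\tau\{z+iy_0-Y(0)\}|=\varphi_\tau\{z-Y(0)\}\,e^{y_0^2/(2\tau^2)},
$$
and $E\varphi_\tau\{z-Y(0)\}=p(z)\le L$. By (2), each factor $K_h$ in the definition of $g$ has modulus at most $Ch^{-1}e^{C|y|/h}$. By (2) and $nh\ge1$,
$$
\sum_{j\in\mathbb Z^2}|W_h(s_j+s+iy')|\le Ce^{2|y'|/h}.
$$
These bounds apply to both terms of $g$, and the series converge locally uniformly. Thus $g$ extends to an entire function satisfying Lemma 2 with $B=C/h$ and $\sigma=C/h\ge1/h$.

Put $u=Nh^5\in(0,1]$. Since $A\ge Nh^4/64$, we have $\Lambda\le\log(C/u)$. Hence
$$
h^2\Lambda\le N^{-2/5}u^{2/5}\log(C/u)\le CN^{-2/5}.
$$
Lemma 2 now gives
$$
\|g\|_{C^2}\le C\Omega^2A,\qquad 1\le h^2\Omega^2\le C(1+N^{-2/5}\tau^{-2}).\tag{11}
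$$

**Step 5: The alternative law.** Choose $(z_*,a)$ with $|g(z_*,a)|\ge A/2$. For a small constant $\eta>0$, set $t=\eta/(\Omega^2A)$. Since $\Omega\ge1/h$ and $A\ge Nh^4/64$,
$$
t\le\frac{64\eta}{Nh^2}\le64\eta,\qquad t^2A\le\frac{64\eta^2}{N}.
$$
For small $\eta$ we have $tL\le1$, so $1+t(\Phi_a-E\Phi_a)$ is nonnegative with mean one. Reweight the law of $Z$ by this factor, and let $Q$ be the resulting law of the image. Hellinger distance cannot increase under restriction to $J$, and $(\sqrt{1+u}-1)^2\le u^2$. By (10), for small $\eta$,
$$
H^2(P,Q)\le t^2\operatorname{var}\Phi_a\le1/(16N).
$$

By (9), the pixel densities under $Q$ are given by
$$
f_Q(x,s)=p\{x-\mu(s)\}+t\,g\{x-\mu(s),s+a\}.
$$
Step 3 shows that $f_Q(\cdot,s)$ is a density for every $s\in\mathbb D$. The chain rule and (11) give $\|f_Q\|_{C^2}\le L/2+C\eta\le L$ for small $\eta$. Hence $Q\in\mathcal N(P)$.

At $x=z_*+\mu(0)$,
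$$
|\theta_Q(x)-\theta_P(x)|\ge\frac{tA}{2}=\frac{\eta}{2\Omega^2}\ge\frac{ch^2}{1+N^{-2/5}\tau^{-2}}.
$$
Lemma 1 and $h^4\ge cr$ prove the lower bound. The equivalences follow from Theorem 1. ∎

## Appendix D. Proofs of Proposition 2 and Theorem 4

**The law belongs to $\mathcal S_\tau$.** Put $d_U=K_b(\cdot-U)-p_0$, so that (1) reads
$$
q_U(y)=p_0(y)+\tfrac12(1+\cos\lambda y)\,d_U(y).
$$
The transform of $d_U$ vanishes at zero and outside $[-1/b,1/b]$, while $\lambda\ge3/b$. Hence the nonnegative function $q_U$ integrates to one. The field $Y$ is exchangeable and therefore stationary. Since $Eq_U=p_0$, each pixel has density $p=\varphi_1*K_b*\varphi_\tau$. Finally, $\|p\|_{C^2}\le\|\varphi_1\|_{C^2}<1/2\le L/2$.

**An improved estimator.** Fix $x$, and define real functions $\kappa_0$ and $\kappa$ by
$$
\kappa_0(u)=K(u)\{1-2\cos(\lambda x+3u)\},\qquad \mathcal F\kappa(\xi)=e^{\tau^2\xi^2/(2\ell^2)}\mathcal F\kappa_0(\xi).
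$$
The transform $\mathcal F\kappa_0$ is supported in $[-4,4]$ and equals $\mathcal FK$ on $[-1,1]$. Since $\tau\le\ell$, we have, uniformly in $x$,
$$
\int\kappa=1,\qquad\int u\kappa(u)\,du=0,\qquad|\kappa(u)|\le C(1+u^2)^{-2}.
$$
Let $\psi(y)=\ell^{-1}\kappa\{(y-x)/\ell\}$ and $T(X)=\sum_jw_j\psi\{X(j)\}$, where the weights have bandwidth $\ell$. As in (5), $T$ has bias at most $C\ell^2$ under every law in $\mathcal P_L$. Also $\|T\|_\infty\le C/\ell$.

By construction, $(\psi*\varphi_\tau)(y)=K_\ell(y-x)(1-2\cos\lambda y)$. Using
$$
(1-2\cos\lambda y)(1+\cos\lambda y)=-\cos\lambda y-\cos2\lambda y,
$$
we obtain
$$
E[\psi\{X(j)\}\mid U]=\int(\psi*\varphi_\tau)p_0-\frac12\int K_\ell(y-x)d_U(y)(\cos\lambda y+\cos2\lambda y)\,dy.
$$
The last integral is zero, because the transform of $K_\ell(\cdot-x)d_U$ is supported in $[-2/\ell,2/\ell]$.

The conditional mean is therefore constant. The pixels are independent given $U$, so the variables $\psi\{X(j)\}$ are uncorrelated. By (4), $\operatorname{var}_{P_\tau}T\le C/(M\ell^3)$. Lemma 1(ii) now bounds the MSE of $N^{-1}\sum_iT(X_i)$ over $\mathcal N(P_\tau)$ by
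$$
C\{\ell^4+(NM\ell^3)^{-1}+(N\ell)^{-2}\}\le C\ell^4.
$$
Here we used $\ell\ge N^{-1/3}$ and $M\ge N^{4/3}$.

**The DS estimator with $h\ge b$.** We have $\mathcal Fp\ge0$ everywhere and $\mathcal Fp\ge c$ on $[-1,1]$. Also $1-\mathcal FK(\xi)\ge c\min(\xi^2,1)$. The absolute bias at zero is therefore
$$
\frac1{2\pi}\int\mathcal Fp(\xi)\{1-\mathcal FK(h\xi)\}\,d\xi\ge cb^2=cN^{-2/5}.
$$

**The DS estimator with $h<b$.** Put $\nu=K_h*\varphi_\tau$. By (1),
$$
E(\Psi_{h,0}\mid U)\ge D(U),\qquad D(u)=\frac12\int(1+\cos\lambda y)K_b(y-u)\nu(y)\,dy.
$$
Both $K_b$ and $\nu$ have nonnegative transforms, so the cosine term contributes a nonnegative amount to $D(0)$. Since $h,\tau\le b$, Parseval's identity gives
$$
D(0)\ge\frac1{4\pi}\int\mathcal FK(b\xi)\,\mathcal FK(h\xi)\,e^{-\tau^2\xi^2/2}\,d\xi\ge c/b.
$$
Moreover, $|D'|\le b^{-2}$. Hence $E(\Psi_{h,0}\mid U)\ge c/b$ on an event of probability at least $cb$. Since $0\le E\Psi_{h,0}\le1/2$, it follows that $\operatorname{var}\Psi_{h,0}\ge c/b$. The MSE is then at least $c/(Nb)=cN^{-4/5}$. This proves Proposition 2. ∎

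**Proof of Theorem 4.** Theorems 1 and 2 bound the ratio by $CN^{-4/5+4/3}=CN^{8/15}$. For $\tau>0$, Theorems 1 and 3 also bound it by $C(1+N^{-4/5}\tau^{-4})$.

For $\tau\le h_+$, Proposition 2 gives the matching bound
$$
\frac{R_{\rm DS}(P_\tau)}{R(P_\tau)}\ge cN^{-4/5}\ell^{-4}=c\min\{N^{8/15},N^{-4/5}\tau^{-4}\},
$$
where the minimum is at least one. For $\tau>h_+$, the claimed order is constant and every ratio is at least one. The class $\mathcal S_\tau$ is nonempty, since we may take $\mu=0$ and independent standard normal $Y(j)$. ∎

## Appendix E. Proof of Proposition 1

Condition (C3) holds with $\mu=0$, $Y=0$ and $\tau=1$. Thus $R(P)\asymp r(P)$. We claim that, for nonnegative correlations and $h\in\mathcal H$,
$$
V_P(h)\asymp\sum_{i,j\in J}w_iw_j\,\frac{\rho_{i-j}}{h+\sqrt{1-\rho_{i-j}}}.\tag{12}
$$
Let $(Z,Z')$ be a standard bivariate normal pair with correlation $\rho\ge0$. Put $\Gamma(x)=\operatorname{cov}\{K_h(Z-x),K_h(Z'-x)\}$.

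If $\rho\le1/2$, the joint density differs uniformly from the product density by at most $C\rho$. Hence $\Gamma(x)\le C\rho$. If $\rho>1/2$, the bounds on the kernel and on the joint density give $\Gamma(x)\le C\min\{h^{-1},(1-\rho)^{-1/2}\}$. This proves the upper bound in (12).

For the lower bound, take $x=1$. Expansion in orthonormal Hermite polynomials gives $\Gamma(1)=\sum_{k\ge1}a_k^2\rho^k$. Here $a_1=E\{ZK_h(Z-1)\}\ge c$, so $\Gamma(1)\ge c\rho$.

Next choose $\epsilon>0$ with $K\ge c$ on $[-2\epsilon,2\epsilon]$. The event $|Z-1|\le\epsilon h$ has probability at least $ch$. Given $Z=z$ in this event, $Z'-z\sim N(-(1-\rho)z,1-\rho^2)$. Thus $|Z'-z|\le\epsilon h$ has conditional probability at least $ch/(h+\sqrt{1-\rho})$. Therefore
$$
\Gamma(1)\ge\frac{c}{h+\sqrt{1-\rho}}-1.
$$
Use this bound when $h+\sqrt{1-\rho}$ is below a small constant, and use $\Gamma(1)\ge c\rho$ otherwise. This proves (12).

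By (4), the diagonal terms of (12) contribute order $(Mh^3)^{-1}$. In case (i), it follows that $V_P(h)\asymp\rho+(Mh^3)^{-1}$.

In case (ii), the off-diagonal sum is at most $C\sum_{i\ne j}w_iw_j|s_i-s_j|^{-\gamma}$. Splitting at distance $h$ bounds this by
$$
Ch^{-\gamma}+C(nh)^{-2}\sum_{0<|j|\le nh}|s_j|^{-\gamma}\le Ch^{-\gamma}.
$$
By (3), pairs at distance at most $Ch$ carry at least half the weight. For each such pair, the fraction in (12) is at least $ch^{-\gamma}$. Hence $V_P(h)\asymp h^{-\gamma}+(Mh^3)^{-1}$.

The minimum defining $r(P)$ is attained, up to constants, at $h\asymp\max\{h_-,(NM)^{-1/7}\}$ in case (i), and at $h\asymp\max\{N^{-1/(4+\gamma)},(NM)^{-1/7}\}$ in case (ii). Both values lie in $[h_-,h_+]$ by (C2). Substitution gives the stated rates. ∎

## References

Bahadur, R. R. and Savage, L. J. (1956), "The Nonexistence of Certain Statistical Procedures in Nonparametric Problems," *Annals of Mathematical Statistics*, 27.

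Bertin, K., Lacour, C., and Rivoirard, V. (2016), "Adaptive Pointwise Estimation of Conditional Density Function," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52.

Blanke, D. and Bosq, D. (2000), "A Family of Minimax Rates for Density Estimators in Continuous Time," *Stochastic Analysis and Applications*, 18.

Cai, T. T. and Low, M. G. (2015), "A Framework for Estimation of Convex Functions," *Statistica Sinica*, 25.

Cai, T. T. and Yuan, M. (2011), "Optimal Estimation of the Mean Function Based on Discretely Sampled Functional Data: Phase Transition," *Annals of Statistics*, 39.

Castellana, J. V. and Leadbetter, M. R. (1986), "On Smoothed Probability Density Estimation for Stationary Processes," *Stochastic Processes and their Applications*, 21.

Cattaneo, M. D., Feng, Y., and Underwood, W. G. (2024), "Uniform Inference for Kernel Density Estimators with Dyadic Data," *Journal of the American Statistical Association*, 119.

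Donoho, D. L. and Liu, R. C. (1991), "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19.

Efromovich, S. (2007), "Conditional Density Estimation in a Regression Setting," *Annals of Statistics*, 35.

Elgammal, A., Duraiswami, R., Harwood, D., and Davis, L. (2002), "Background and Foreground Modeling Using Nonparametric Kernel Density Estimation for Visual Surveillance," *Proceedings of the IEEE*, 90.

Liu, H. and Gao, C. (2019), "Density Estimation with Contamination: Minimax Rates and Theory of Adaptation," *Electronic Journal of Statistics*, 13; arXiv:1712.07801.

Patschkowski, T. and Rohde, A. (2016), "Adaptation to Lowest Density Regions with Application to Support Recovery," *Annals of Statistics*, 44.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Shimizu, Y. (2024), "Nonparametric Regression under Cluster Sampling," arXiv:2403.04766.

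Young, R. (2026), "How Many Independent Samples Does a Satellite Image Contain? Generalization Bounds for Spatially Dependent Data," arXiv:2610.08227.

Zeng, Q., Han, M., Xu, K., Wang, F., and Wang, H. (2025), "Doubly Smoothed Density Estimation with Application on Miners' Unsafe Act Detection," arXiv:2510.22482.
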